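# Piecewise Linear Homeomorphisms: Global Convergence in the Scalar Case

Claude

*Autonomous unpublished manuscript*

## Abstract

The graph intersection (GI) algorithm fits a line on each cell of a partition and moves the knots to the crossings of neighboring lines. In the approximation setting, where the target function is known exactly, it converges locally when the target is piecewise linear with as many cells as the approximant. We supply GI with an explicit acceptance condition and a randomized special rule, at a cost of $O(n)$ line fits per iteration for $n$ cells on $[0,1]$. From every initial partition, the resulting algorithm i) recovers any continuous piecewise linear target with at most $n$ cells of length at least $h$, the bound on the expected error contracting by $1-\Omega(h^6)$ per iteration whatever the slopes, and ii) for any continuous target, almost surely comes in the limit within a factor $O(h^{-7/2})$ of the best uniform error attainable by such functions. For GI without safeguards we find an explicit region of quadratic convergence. For the worst signs of the slope changes, enlarging this region by an absolute factor allows a GI step to fail.

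## 1 Introduction

A strictly monotone piecewise linear function is inverted by exchanging the coordinates of its vertices, which makes such functions well suited to learning a change of coordinates. The hard part is placing the knots. For this task Groff, Koditschek and Khargonekar [1] proposed the graph intersection algorithm. Their Theorem 1 states that if the target is continuous and piecewise linear with $n$ cells, then $n$ cell GI converges uniformly to it, provided the initial knots lie within some $\epsilon_0>0$ of the true ones. They leave open the treatment of other targets and the effect of the "Special Rules" that replace unacceptable steps.

We address both questions. Our special rule tries moving a single knot, either to its intersection point or to a random point. With this rule the condition on the initial knots disappears, the rate depends only on the shortest cell of the target, and the conclusion extends to an asymptotic error bound for every continuous target (Theorem 1). Neither convexity nor additional cells are needed. We also show that some safeguard is necessary. Without one, the worst-case order of $\epsilon_0$ is $h/\sqrt\kappa$, where $h$ is the shortest cell length and $\kappa$ is the ratio of the largest to the smallest change of slope (Theorem 2).

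### 1.1 Background Literature

The closest work is [1] and its successor [2], which proves convergence of the multidimensional minvar algorithm, again locally and for piecewise linear targets. Related iterations include Breiman's hinge finding algorithm [3], Muggeo's breakpoint algorithm [4] and the convex fitting method of Magnani and Boyd [5]. Pucar and Sjöberg [6] identified the first as a Newton method, so quadratic convergence sufficiently near an exact fit is to be expected. Ghosh et al. [7] and Kanj and Lee [8] prove local convergence from sampled data in several dimensions, with separate initialization procedures.

For discontinuous approximants, Tourigny and Baines [9] analyze a knot moving algorithm under assumptions on the target, and Gayle and Wolfe [10] obtain global convergence in $L_1$ under generalized convexity. Meinardus et al. [11] give a globally convergent method for equalizing the errors of the cells. Finite data sets can also be fitted with guarantees by combinatorial methods [12, 13]. Our subject is the GI iteration, and we claim no advantage in running time over those methods.

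Relocating a knot is an old idea, present in the split-and-merge method of Pavlidis and Horowitz [14]. We borrow its randomized form from clustering [15], where Lattanzi and Sohler [16] likewise bound the expected gain of a single swap.

## 2 Graph Intersection Algorithm

### 2.1 Notation

Let $\mathcal I=[0,1]$ and $n\ge2$. A partition $q$ consists of points $0=q_0<q_1<\dots<q_n=1$. Its *knots* are $q_1,\dots,q_{n-1}$ and its *cells* are $Q_i=[q_{i-1},q_i]$. We write $q[i\to z]$ for the partition obtained by deleting $q_i$ and inserting $z$, which may lie in any cell.

Let $\|\cdot\|_J$ be the $L_2$ norm on an interval $J$, with $\|\cdot\|=\|\cdot\|_{\mathcal I}$. Let $\Pi_Jf$ be the best affine approximation to $f$ in this norm. The residual $e_f$ equals $f-\Pi_{Q_i}f$ on $Q_i$, and
$$E_f(J)=\|f-\Pi_Jf\|_J^2,\qquad E_f(q)=\sum_iE_f(Q_i)=\|e_f\|^2 .$$
The quantity $E_f(J)$ increases with $J$, and its square root is a seminorm in $f$. The slope of $\Pi_Jf$ is a weighted mean of difference quotients of $f$.

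Let $\mathcal{PL}(n,h)$ be the set of continuous piecewise linear functions with at most $n$ cells, each of length at least $h$. Such a function is an affine function plus $\sum_kc_k(x-t_k)_+$ with all $c_k\ne0$. We call the points $t_1<t_2<\cdots$ its *kinks*.

We write $X\lesssim Y$ when $X\le CY$ for an absolute constant $C$. An affine function $p$ satisfies, for $J\subset J'$,
$$\max_Jp^2\le\frac4{|J|}\|p\|_J^2,\qquad \max_{J'}p^2\lesssim\frac{|J'|^2}{|J|^3}\|p\|_J^2. \tag{1}$$

### 2.2 Algorithm

Given a continuous target $f$ and a partition $q$, let $m_i=\Pi_{Q_i}f$. Let $y_i$ be the abscissa at which $m_i$ and $m_{i+1}$ cross. As in [1], put $y_i=q_i$ if their slopes agree. Set $y_0=0$ and $y_n=1$. *Plain GI* is the iteration $q\mapsto y$.

A step is *regular* if no two neighboring slopes agree and $y$ is a partition. In that case the function $s$ equal to $m_i$ on $[y_{i-1},y_i]$ is continuous.

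The acceptance condition and special rules are not spelled out in [1], which refers to a technical report. The following choice is ours, and it tests all knots together.

**Safeguarded Graph Intersection Algorithm**

1. Compute the $m_i$ and $y$ from $q=q^j$.
2. *Acceptance Condition.* If the step is regular and $\|f-s\|^2\le\frac12E_f(q)$, set $q^{j+1}=y$ and $f^{j+1}=s$.
3. *Special Rule.* Otherwise draw a fresh uniform point $z\in\mathcal I$. Let $q^{j+1}$ minimize $E_f$ among the following, with ties broken in a fixed order:
   - $q$, and $y$ if it is a partition;
   - $q[i\to y_i]$, for each $i$ with $q_{i-1}<y_i<q_{i+1}$;
   - $q[i\to z]$, for each $i$.

   Let $f^{j+1}$ be the piecewise linear interpolant of $f$ on $q^{j+1}$.
4. Increase $j$ and repeat.

An iteration uses $O(n)$ line fits and their errors, and requires no knowledge of $h$. The error $E_f(q^j)$ never increases, and an accepted step at least halves it. If $f$ is strictly monotone then so is every $f^j$, $j\ge1$, so each iterate is a homeomorphism onto its image.

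### 2.3 Analytical Results

The safeguarded algorithm finds every target that it can represent, wherever it starts. For other targets its limiting error is controlled by the distance to the representable ones.

**Theorem 1** *There are absolute constants $\alpha,C>0$ such that the following hold for the safeguarded algorithm, for every continuous $f$ and every initial partition.*

*(a) If $f\in\mathcal{PL}(n,h)$ and its slopes lie in an interval of length $\Lambda$, then $f^j\to f$ uniformly almost surely, and*
$$\mathbb E\,\|f^{j+1}-f\|_\infty\le3\Lambda\,(1-\alpha h^6)^{j/3}\qquad(j\ge0).$$

*(b) If moreover $f$ has exactly $n-1$ kinks, then almost surely all but finitely many steps are accepted, and the knots converge quadratically to the kinks.*

*(c) For general $f$, almost surely, for all $h$ and all $g\in\mathcal{PL}(n,h)$,*
$$\limsup_{j\to\infty}\|f^j-f\|_\infty\le Ch^{-7/2}\|f-g\|_\infty .$$

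For plain GI, the error tolerated at a knot depends on how strong its kink is relative to the others. Let $f$ be piecewise linear with exactly $n-1$ kinks. Put $t_0=0$, $t_n=1$, $h_i=t_i-t_{i-1}$ and $\ell_i=\min(h_i,h_{i+1})$. Let $\rho=(\rho_1,\dots,\rho_{n-1})$ be the largest positive vector with
$$\rho_i\le\ell_i,\qquad |c_k|\rho_k^2\le|c_i|\,|t_k-t_i|\,\rho_i\quad(|k-i|=1). \tag{2}$$
With $h=\min h_i$, the numbers $h(\min_k|c_k|/|c_i|)^{1/2}$ solve (2), and the coordinatewise supremum of all solutions is a solution. So $\rho$ exists, and $\rho_i\ge h/\sqrt\kappa$ for $\kappa=\max|c_k|/\min|c_k|$.

**Theorem 2** *(a) If $\lambda\le1/20$ and $|q_i-t_i|\le\lambda\rho_i$ for all $i$, then the step is regular, $|y_i-t_i|\le10\lambda^2\rho_i$, and $\|f-s\|_\infty=O(\lambda^2)$ with a constant depending on $f$. In particular, plain GI converges quadratically with $\epsilon_0=h/(20\sqrt\kappa)$.*

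*(b) Given the $t_k$, the $|c_k|$ and an index $i$, the signs of the $c_k$ can be chosen with the following effect. Starting from $q=t$, some displacement of $q_i$ alone by at most $432\rho_i$ either destroys the ordering or leads plain GI to an irregular step within $n$ iterations.*

*(c) For $n=3$, $h=1/3$ and $\kappa\to\infty$, there are increasing targets and nonempty open sets of initial partitions within $(1+o(1))h/\sqrt{2\kappa}$ of $t$ from which plain GI stays ordered and converges to a partition with $E_f>0$.*

### 2.4 Local Analysis

Let $\psi=(x-t)_+$, $J=[a,a+H]$ and $t=a+uH$ with $0\le u\le1$. Direct integration gives
$$\Pi_J\psi=(1-u)^2\big[(1+2u)(x-a)-uH\big],\qquad E_\psi(J)=\tfrac13H^3u^3(1-u)^3. \tag{3}$$
The residual is $Hu(1-u)^2$ at $a$, and $-2u$ times this at $t$. By linearity and reflection, a piecewise linear target has
$$m_{i+1}(x)-m_i(x)=\sum_{q_{i-1}<t_k<q_{i+1}}c_k\omega_k\,(x-\xi_k), \tag{4}$$
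$$\omega_k=(1-u_k)^2(1+2u_k),\qquad \xi_k=q_i+\frac{t_k-q_i}{1+2u_k},$$
where $u_k$ is $|t_k-q_i|$ divided by the length of the cell containing $t_k$. Thus $y_i$ is the mean of the $\xi_k$ with signed weights $c_k\omega_k$, whenever their sum is nonzero.

**Proof of Theorem 2.** (a) Only $k=i-1,i,i+1$ can occur in (4), and every cell has at least $0.9$ times its true length. Since $u_i\le\lambda/0.9$, we have $0.99\le\omega_i\le1$ and $|\xi_i-t_i|\le2.23\lambda^2\rho_i$.

If a neighbor $k$ occurs, put $D=|t_k-t_i|\ge\rho_i$. Then $|\xi_k-t_i|\le D$ and $1-u_k\le\lambda\rho_k/(0.9D)$, so (2) gives $|c_k|\omega_k\le3.71\lambda^2|c_i|\rho_i/D$. Hence
$$|y_i-t_i|\le\frac{2.23+7.42}{0.99-7.42\lambda^2}\,\lambda^2\rho_i\le10\lambda^2\rho_i,$$
and the step is regular. On $Q_i$, the target differs from its $i$th line by a function of $L_1$ norm $O(\lambda^2)$. So $m_i$ is uniformly within $O(\lambda^2)$ of that line, which gives the bound on $f-s$.

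(b) Call $k$ *saturated* if $432\rho_k\ge\ell_k$. If $i$ is saturated, move $q_i$ onto a neighboring partition point.

Otherwise, note that by maximality of $\rho$, every unsaturated $k$ has a neighbor $l$ with $|c_k|\rho_k^2=|c_l||t_k-t_l|\rho_l$. Follow these links from $i$ to the first saturated index $r$. The walk cannot reverse, since links in both directions force $\rho_k=\rho_l=|t_k-t_l|$. After a reflection, $r<i$ and
$$|c_k|\rho_k^2=|c_{k-1}|h_k\rho_{k-1}\qquad(r<k\le i).$$
Take $c_r<0$ and all other $c_k>0$. Start with $q_i=t_i+\varepsilon$, and suppose that the first $i-r$ steps are regular for every $\varepsilon\in[0,72\rho_i]$.

After $j<i-r$ steps, $q_k\ge t_k$ for $i-j\le k\le i$, and all other knots are exact. This follows by induction from (4): a knot $q_k$ that moves involves only kinks of index at least $k>r$, so it goes to a positively weighted mean of points in $[t_k,1]$.

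Let $k=i-j$, and consider the next move of $q_{k-1}=t_{k-1}$. Its own kink has weight $c_{k-1}$. The others have positive weights, of total $W|c_{k-1}|$ say, at points $\xi\ge t_{k-1}+h_k/3$. If $x=q_k-t_k\ge72\rho_k$, then
$$W\ge\frac{c_k}{|c_{k-1}|}\Big(\frac{x}{h_k+x}\Big)^2\ge\frac{c_k}{|c_{k-1}|}\Big(\frac{36\rho_k}{h_k}\Big)^2=\frac{1296\rho_{k-1}}{h_k}.$$
For $k-1>r$, the knot therefore moves right by at least $h_kW/(3+3W)\ge72\rho_{k-1}$.

So for $\varepsilon=72\rho_i$, the last step has $W\ge3\ell_r/h_{r+1}$. The slope difference at $q_r$ in that step is $|c_r|(W-1)$. It is continuous in $\varepsilon$, never zero, and negative at $\varepsilon=0$. Hence $W<1$, which forces $\ell_r=h_r$. Then
$$y_r\le t_r-\frac{h_{r+1}W}{3(1-W)}\le t_{r-1}=y_{r-1},$$
contradicting regularity.

(c) Rescale the domain to $[0,3]$ and take $f=2x-(x-1)_++\kappa(x-2)_+$. Start from the knots $(1,2+\varepsilon)$ and put $v=\varepsilon/(1+\varepsilon)$. By (4),
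$$y_1=1+\frac{\kappa v^2}{\kappa v^2(3-2v)-1},\qquad y_2=2+\frac{2v\varepsilon}{1+2v}.$$
Choose the root $v\sim(2\kappa)^{-1/2}$ of $\kappa v^2(2-2v+\frac1{4\kappa})=1$. Then $y_1=q^\circ:=2+1/(4\kappa-1)$ and $y_2-2\sim1/\kappa$, so $2<y_1<y_2<3$.

Whenever $2<q_1<q_2$, we have $m_2=m_3$ and $q_2$ does not move. By (4), $m_2-m_1$ has the value $(4\kappa-1)(q_1-q^\circ)/q_1^2$ at $q_1$. When $q_1=q^\circ$ its slope is $(4\kappa-1)/q_1^2$. Thus $q^\circ$ is a fixed point of $q_1\mapsto y_1$ with derivative zero. All nearby starts therefore converge to partitions with both kinks inside the first cell. ∎

### 2.5 The Gain from Moving One Knot

The *gain* of a move is the resulting decrease in $E_f$. Retaining the old lines shows that, for $q_{i-1}<z<q_{i+1}$,
$$E_f(q)-E_f(q[i\to z])\ge\int_{q_i}^z\big[(f-m_{i+1})^2-(f-m_i)^2\big]. \tag{5}$$

A random point is unlikely to find error concentrated between a knot and a nearby kink. We first show that intersection moves reduce this kind of error.

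Fix $g\in\mathcal{PL}(n,h)$ and $q$. For a kink $t$ of $g$ with coefficient $c_t$, let $a_t$ be a nearest partition point, and put
$$d_t=|t-a_t|,\qquad w_t=c_t^2d_t^3.$$
If $d_t<h$ then $a_t$ is a knot, and $N_t$ denotes the union of its two cells. Call $t$ *exposed* if
$$0<d_t\le h/K\quad\text{and}\quad w_t\ge K(d_t/h)\|e_g\|_{N_t}^2.$$

**Lemma 3** *For a large enough absolute constant $K\ge4$, every exposed kink has two properties.*

*(i) The one-sided limits of $|e_g|$ at $a_t$ differ by at least $|c_t|d_t/6$.*

*(ii) If $f=g$ and $a_t=q_i$, then $q_{i-1}<y_i<q_{i+1}$, and the move to $q[i\to y_i]$ gains at least $w_t/400$.*

**Proof.** Translate, reflect and scale so that $a_t=0$, $t=d>0$ and $c_t=1$. The cells at $0$ are $A$ on the left and $B=[0,H]$, with $u=d/H\le\frac12$. Subtracting an affine function, write $g=\psi+v$, where $\psi=(x-d)_+$ and $v=0$ on $[-h/2,h/2]$.

By hypothesis, $\|e_g\|_{N_t}^2\le hd^2/K$ and $E_\psi(B)\le d^3\le hd^2/K$. So $E_v(A)$ and $E_v(B)$ are at most $4hd^2/K$. If either cell is shorter than $h/2$, the projection of $v$ on it vanishes. Otherwise that projection has squared norm at most $4hd^2/K$ on an interval of length $h/2$ ending at $0$.

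Put $\delta=K^{-1/2}$. By (1) and (3), on $[0,2d]$,
$$\Pi_Ag=O(\delta d),\qquad \Pi_Bg=(1-u)^2\big[(1+2u)x-d\big]+O(\delta d),$$
with absolute constants. For large $K$ we get $|\Pi_Bg(0)|\ge d/5$, and (i) follows.

The difference $\Pi_Bg-\Pi_Ag$ is negative at $d/3$ and positive at some point $(1+O(\delta))d<H$. So the lines cross at a point $y$ between these two. On $[0,y]$ we have $g-\Pi_Ag=O(\delta d)$. By (5) and (1), the gain is at least
$$\int_0^{d/3}(\Pi_Bg)^2-O(\delta^2d^3)\ge\frac{d^3}{300}-O(\delta^2d^3)\ge\frac{d^3}{400}.\qquad∎$$

The value of the random move is measured by
$$\Gamma_f(q)=\max_i\int_0^1\big(E_f(q)-E_f(q[i\to z])\big)_+\,dz .$$
The main estimate says that if neither kind of move helps much, the error is already small.

**Proposition 4** *Let $g\in\mathcal{PL}(n,h)$, let $f$ be continuous, and let $\gamma\ge0$. Suppose that $\|f-g\|^2\le\gamma$, that $\Gamma_f(q)\le\gamma$, and that $w_t\le\gamma$ for every exposed kink of $g$. Then $E_g(q)\lesssim h^{-6}\gamma$.*

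**Proof.** We may scale so that $E_g(q)=1$. We assume $\gamma\le\beta h^6$ and derive a contradiction. Two small absolute constants are chosen: first $\theta\le1/(8K)$, and then $\beta$.

*Step 1: removing negligible offsets.* Call a kink *close* if $d_t\le\theta h$. If also $w_t\le\gamma$, call both $t$ and $a_t$ *pinned*. Distinct pinned kinks have distinct knots. All other kinks and knots are *free*. A free kink lies in the interior of a cell.

For each pinned kink, subtract $c_t|x-t|$ from $g$ on the interval between $t$ and $a_t$, and call the result $\varphi$. This function is affine except at the free kinks, where it bends as $g$ does, and at the pinned knots, where it may also jump. Each subtracted term has squared norm $w_t/3$. There are at most two in a cell and at most $1/h$ in all, so $\|g-\varphi\|_{Q_i}^2\le\gamma$ and $\|g-\varphi\|^2\le\gamma/h$.

Write $e=e_\varphi$. Then $\frac12\le\|e\|\le2$. On any one or two cells, $f-\varphi$ and $e_f-e$ have squared norm $\lesssim\gamma$.

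A close free kink has $w_t>\gamma$, so it is not exposed. Thus $w_t<K(d_t/h)(2\|e\|_{N_t}^2+4\gamma)$. Absorbing the last term gives
$$0<w_t\le4K\frac{d_t}h\|e\|_{N_t}^2\le\tfrac12\|e\|_{N_t}^2\qquad(t\text{ close and free}). \tag{6}$$

The free kinks cut the cells into *pieces*, on each of which $e$ is affine. A piece is *short* if its length is at most $\theta h$, and *long* otherwise. Only the end pieces of a cell can be short. Let $B^+$ be the union of a cell $B$ and its neighbors. We claim that, for small $\theta$,
$$\|e\|_P^2\le\tfrac1{12}\|e\|_{B^+}^2\qquad(P\subset B\text{ short}). \tag{7}$$
If $P=B$, then $e=0$ there. Otherwise $P$ joins an end of $B$ to a close free kink $t$, and there are two cases.

- If $|B|<h$, then $t$ is the only kink in $B$, and $\|e\|_B^2\le w_t/3$ by (3).
- If $|B|\ge h$, then $|P|=d_t$ and the next piece has length at least $h/2$. On $P$, the function $e$ is its affine continuation from that piece plus $c_t|x-t|$. By (1), $\|e\|_P^2\lesssim w_t+\theta\|e\|_B^2$.

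In both cases (6) gives $\|e\|_P^2\lesssim\theta\|e\|_{B^+}^2$, with a constant independent of $\theta$. We now fix $\theta$ so that (7) holds.

*Step 2: no knot is redundant.* By (7), the short pieces carry at most half of $\|e\|^2$. The function $\Phi(z)=\int_0^ze$ is quadratic on each piece $P$, so equivalence of norms gives $\|\Phi\|_P^2\gtrsim|P|^2\|e\|_P^2$. Summing over the long pieces yields $\|\Phi\|^2\gtrsim h^2$.

Let $F(z)=\int_0^ze_f$. Both $F$ and $\Phi$ vanish at all partition points, so $|F-\Phi|\lesssim\sqrt\gamma$. Hence $\|F\|^2\gtrsim h^2$.

Inserting an additional knot $z\in Q_k$ gains at least $F(z)^2$, as one sees by adding the best constant to $m_k$ on $[q_{k-1},z]$. Deleting $q_i$ afterwards costs at most $E_f(Q_i\cup Q_{i+1})$. So $\gamma\ge\|F\|^2-E_f(Q_i\cup Q_{i+1})$, and for small $\beta$,
$$E_\varphi(Q_i\cup Q_{i+1})\gtrsim h^2\qquad(1\le i<n). \tag{8}$$

*Step 3: cells without free kinks.* Suppose that such a cell $A$ shares a free knot $a$ with a cell $B$ containing a free kink. By symmetry let $B=[a,b]$, with first piece $P=[a,t]$. Since $\varphi$ is affine on $A\cup P$, every $z\in P$ satisfies
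$$E_f(A\cup[a,z])\lesssim\gamma,\qquad E_f([z,b])\le E_f(B)-\int_a^ze_f^2 .$$
Moving $a$ to $z$ therefore gains at least $\frac12\int_a^ze^2-O(\gamma)$. Integrating over $z\in P$ gives $\int_P(t-x)e(x)^2dx\lesssim\gamma$. As $e$ is affine on $P$,
$$|P|\,\|e\|_P^2\lesssim\gamma. \tag{9}$$

The function $\varphi-\Pi_B\varphi$ is affine on $A\cup P$ and equals $e$ on $P$. If $P$ is long, (1) and (9) bound its square on $A$ by $O(\gamma h^{-4})$. Then $E_\varphi(A\cup B)\le E_\varphi(B)+O(\beta h^2)$, and (8) yields
$$E_\varphi(B)\gtrsim h^2\qquad\text{if $P$ is long}. \tag{10}$$

*Step 4: counting.* There is a free kink, since $e\ne0$. There are at least as many free knots as free kinks. The pinned knots divide $\mathcal I$ into blocks, so some block has $L\ge2$ cells and at most $L-1$ free kinks. Let $\nu_1,\dots,\nu_L$ be the numbers of free kinks in its cells.

Suppose that all sums $\nu_k+\nu_{k+1}$ are at least $2$. Then $L$ is odd. Omitting any odd-numbered term and pairing the rest shows that the omitted term is zero and that each pair sums to $2$. So the sequence begins $0,2,0$.

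Up to reflection, one of the patterns $(0,0)$, $(0,1)$, $(0,2,0)$ must therefore occur on consecutive cells joined by free knots.

*Step 5: excluding the patterns.* The pattern $(0,0)$ contradicts (8).

For $(0,1)$, use the notation of Step 3, with $H=|B|$ and $|P|=uH$. By (3), $E_\varphi(B)\le w_t/3$. By (9), (1) and (3),
$$\gamma\gtrsim|P|^2e(a)^2=c_t^2\big(Hu(1-u)\big)^4\ge d_tw_t/16 .$$
There are three possibilities, each contradictory for small $\beta$.

- If $t$ is not close, then $P$ is long. By (10), $w_t\gtrsim h^2$, so $\gamma\gtrsim h^3$.
- If $t$ is close and $a_t=a$, then $\|e\|_{N_t}^2=E_\varphi(B)\le w_t/3$, contrary to (6).
- If $t$ is close and $a_t=b$, the line of $\varphi$ on $A\cup P$ shows that $E_\varphi(A\cup B)\le w_t/3$. So $w_t\gtrsim h^2$ by (8), and $d_t\gtrsim hw_t$ by (6). Hence $\gamma\gtrsim h^5$.

For $(0,2,0)$, let the middle cell $B$ have pieces $P_1,M,P_2$ and free kinks $t,t'$. Here $\|e\|_{B^+}^2=E_\varphi(B)$, and Step 3 applies at both ends. Let $p$ be the affine function equal to $e$ on $M$. Since $e$ is orthogonal to $p$ on $B$ and $|M|\ge h$, (1) and (9) give
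$$\|e\|_M^2=-\int_{P_1\cup P_2}ep\lesssim\sqrt\gamma\;h^{-3/2}\|e\|_M .$$
A long end piece contributes $O(\gamma/h)$ to $E_\varphi(B)$ by (9). A short one contributes at most a twelfth of it by (7). Hence $E_\varphi(B)\lesssim\gamma h^{-3}\le\beta h^3$.

By (10), both end pieces are then short, so both kinks are close. Approximating $\varphi$ by its line on $M$ and using (6), we obtain
$$0<E_\varphi(B)\le\tfrac13(w_t+w_{t'})\le\tfrac13E_\varphi(B),$$
which is impossible. ∎

### 2.6 Global Analysis

**Proof of Theorem 1.** Write $E_j=E_f(q^j)$. The interpolant of $f$ on any partition has uniform error at most $2\|e_f\|_\infty$.

(a) Let $G\ge0$ be the largest gain among $q$ and the candidates $q[i\to y_i]$. By Lemma 3(ii), Proposition 4 applies with $g=f$ and $\gamma=\max(400G,\Gamma_f(q))$. The expected gain of the Special Rule is at least $\max(G,\Gamma_f(q))$, which is therefore $\gtrsim h^6E_f(q)$. An accepted step gains at least $\frac12E_f(q)$. So
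$$\mathbb E\,E_j\le(1-\alpha h^6)^jE_0,$$
and by monotonicity $E_j\to0$ almost surely.

A $\Lambda$-Lipschitz function $v$ with a zero in $J$ satisfies $\max_J|v|^3\le3\Lambda\|v\|_J^2$. On each cell, $e_f$ is such a function. In particular $E_j\le\Lambda^2$, and the Special Rule gives $\|f^{j+1}-f\|_\infty\le2(3\Lambda E_j)^{1/3}$.

For an accepted step, apply the same inequality to $v=|f-s|-\min|f-s|$, and note that $\min|f-s|\le E_j^{1/2}\le(\Lambda E_j)^{1/3}$. In both cases
$$\|f^{j+1}-f\|_\infty\le3(\Lambda E_j)^{1/3}.$$
Jensen's inequality completes the proof of (a).

(b) Applying (3) on an interval centered at a kink gives $E_f(q)\ge c_t^2\min(d_t,h)^3/24$. So $q^j$ converges almost surely to the vector $t$ of kinks, and $\|q-t\|_\infty^3=O(E_f(q))$ near that vector. By Theorem 2(a), steps there are regular and $\|f-s\|^2=O(\|q-t\|_\infty^4)$. They are thus eventually all accepted, and Theorem 2(a) gives the quadratic rate.

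(c) By (a), we may assume that $f$ is not piecewise linear with at most $n$ cells. Allow cells of length zero, so that the partitions form a compact set. By (1), $\Pi_J$ has norm at most $2$ in the uniform norm, so the residual on a shrinking cell tends uniformly to zero. Hence $E_f$, $\Gamma_f$ and $\|e_f\|_\infty$ are continuous on this set.

The minimum of $E_f$ is positive, so only finitely many steps are accepted. The expected sum of $\Gamma_f(q^j)$ over the other steps is at most $E_0$. Thus $\Gamma_f(q^j)\to0$ almost surely. It now suffices to prove $\|e_f\|_\infty\lesssim h^{-7/2}\eta$ at every $q$ with $\Gamma_f(q)=0$, where $\eta=\|f-g\|_\infty$.

At such a $q$, by continuity, no move $q[i\to z]$ has positive gain. No cell has length zero, since a spare knot could be moved to a point where $\int_0^ze_f\ne0$, with positive gain as in Step 2. By (5), $|e_f|$ has equal one-sided limits at every knot. This is the classical optimality condition for discontinuous fits (see [9]).

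Since $|e_f-e_g|\le3\eta$, the one-sided limits of $|e_g|$ differ by at most $6\eta$. By Lemma 3(i), every exposed kink has $w_t\le(36\eta)^2$. Proposition 4 now gives
$$E_g(q)\lesssim h^{-6}\eta^2.$$

It remains to bound $e_g$ at the partition points and at the kinks. On one side of any partition point, $g$ is affine for a length of at least $h/2$. If the cell on that side is shorter than this, $e_g$ vanishes on it. Otherwise (1) bounds that one-sided limit by $(8E_g(q)/h)^{1/2}$. So all one-sided limits at partition points are $O(h^{-7/2}\eta)$.

A kink that shares the interior of a cell with another kink borders an interval of length at least $h$ on which $e_g$ is affine, and (1) applies again. At a kink alone in its cell, (3) bounds $|e_g|$ by twice its value at the left end of the cell. Thus $\|e_g\|_\infty\lesssim h^{-7/2}\eta$, and the same holds for $e_f$. ∎

## 3 Conclusion

The restriction to nearby initial knots in [1] cannot be dropped for plain GI, which can be trapped from a distance of order $h/\sqrt\kappa$. A special rule that moves one knot at a time removes the restriction. It gives a geometric rate independent of the slopes for representable targets and an asymptotic error bound for all continuous targets, and it preserves invertibility.

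We do not claim that the exponents $6$ and $7/2$ are optimal, and Theorem 1(c) carries no rate. The estimation setting is not treated here. The counting step uses the order of the real line, so an extension to the triangulations of [2] would need a different argument.
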